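# Unpenalized HSIC Regression Attains the Oracle Distribution with Nearly $n^2/2$ Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hilbert–Schmidt Independence Criterion (HSIC) regression fits the Gram matrix of an output by a linear combination of the Gram matrices of $d$ features. The fit uses about $n^2/2$ equations, but these come from only $n$ independent observations. In this paper, we ask which number limits the dimension, by determining how many features the regression tolerates with no penalty. Let $N=n(n-3)/2$. For arbitrarily dependent features with a well-conditioned HSIC matrix, the usual first-order expansion holds when $d=o(n)$. If a fixed set of features carries the signal and the others are independent of these features and the output, the signal coefficients have the oracle normal limit when $d=o(n^2)$. If the noise features are also mutually independent, the oracle limit holds as long as $N-d\gg n$, so that noise may consume all but a vanishing fraction of the equations. All three ranges are sharp. In the critical window $(N-d)/n\to\tau$, we obtain the exact limit: its covariance is the oracle sandwich covariance plus the textbook least squares covariance for independent equations.

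## 1 Introduction

Kernel dependence measures detect relations between a feature and an output without a model for their form. The HSIC Lasso (Yamada *et al.*, 2014) turns one such measure, the HSIC (Gretton *et al.*, 2005), into a regression. The centered Gram matrix of the output is regressed on those of the features, under an $\ell_1$ penalty.

Poignard and Yamada (2020) gave this regression an asymptotic theory. They wrote its loss as a U-statistic of degree four and proved, for fixed $d$, that non-convex penalties have the oracle property. In particular, the active coefficients are asymptotically distributed as if the inactive features had been removed beforehand. For growing dimension they obtained an error bound when $d^2=O(n)$. Later work treats post-selection inference (Freidling *et al.*, 2021), and consistency and identification of inactive features in growing dimension (Naylor *et al.*, 2025). These works concern penalized estimators.

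In linear regression, the need for a penalty is clear. Least squares loses efficiency once $d$ is proportional to $n$ (see, *e.g.*, Cattaneo *et al.*, 2018), and under misspecification its bias can matter once $d$ is of order $\sqrt n$ (Chang *et al.*, 2023). HSIC regression has one equation for each pair of observations. The equations are strongly dependent, and the coefficients generally converge at rate $\sqrt n$ rather than $n$. It is therefore not obvious that the additional equations are of any use.

In this paper, we show that they determine how many noise features can be left in the model at no first-order cost. Our results for the unpenalized estimator are as follows, with $N=n(n-3)/2$.

| Features | Conclusion | Sharp range |
|---|---|---|
| Arbitrary, with well-conditioned HSIC matrix | First-order expansion | $d=o(n)$ |
| Noise independent of the signal | Oracle limit | $d=o(n^2)$ |
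| Noise also mutually independent | Oracle limit | $N-d\gg n$ |

The main contribution is the last line, together with the exact limit when $N-d$ is of order $n$ (Theorem 4.5). The design matrix is then nearly square, with only about $\sqrt N$ more rows than columns. Moreover, each column is a function of only about $\sqrt N$ independent variables.

We rely on the U-centering of Székely and Rizzo (2014). Zhang (2026) interprets it as a projection with $N$ residual degrees of freedom and computes the second moments of the projected arrays. The closest probabilistic work concerns matrices whose columns are independent random tensors. It provides Marchenko–Pastur laws (Ambainis *et al.*, 2012; Bryson *et al.*, 2021), risk formulas for kernel regression (Pandit *et al.*, 2024), and singular value bounds for aspect ratios bounded away from one (Misiakiewicz and Wen, 2026). These results do not describe the orthogonal complement of the columns at the scale needed here. From this area we borrow the use of rank-one updates with variance bounds for quadratic forms (Bai and Zhou, 2008). Our use of fourth-order traces to control non-Gaussian terms goes back to de Jong (1987). The new step is a self-bounding recursion for a partial trace of the residual projection, which we follow until only order $n$ dimensions remain.

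## 2 Preliminaries

### 2.1 Problem formulation

We observe i.i.d. vectors $Z_i=(Y_i,X_i^{(1)},\dots,X_i^{(d)})$, $i\le n$. Their law and $d$ may depend on $n$. The output kernel $\phi$ and the feature kernel $\psi$ are measurable, positive semidefinite and bounded by 1, with separable reproducing kernel Hilbert spaces. The centered kernel of feature $k$ is
$$\kappa_k(z,z')=\psi(x^{(k)},x'^{(k)})-\mathbb E\psi(x^{(k)},X^{(k)})-\mathbb E\psi(X^{(k)},x'^{(k)})+\mathbb E\psi(X_1^{(k)},X_2^{(k)}).$$
The centered output kernel $\ell$ is defined likewise from $\phi$. These kernels are positive semidefinite and bounded by 4. They are also *canonical*, meaning symmetric with mean zero in each argument.

Write $(f,g)=\mathbb E[f(Z_1,Z_2)g(Z_1,Z_2)]$, and set
$$H_{kl}=(\kappa_k,\kappa_l)=\mathrm{HSIC}(X^{(k)},X^{(l)}),\qquad h_k=(\kappa_k,\ell)=\mathrm{HSIC}(X^{(k)},Y).$$
The population parameter solves $H\theta_0=h$. Its residual kernel is $r=\ell-\sum_k\theta_{0,k}\kappa_k$, so that $(\kappa_k,r)=0$ for all $k$. We put $\sigma^2=(r,r)$. No regression model is assumed.

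### 2.2 U-centering

Let $\mathcal V$ be the space of symmetric $n\times n$ matrices with zero diagonal, with inner product $\langle a,b\rangle=\sum_{i<j}a_{ij}b_{ij}$ and norm $|a|$. Its coordinates are indexed by edges $e=\{i,j\}$. Note that $\|a\|_F^2=2|a|^2$. We also write $\|a\|_4=(\operatorname{tr}a^4)^{1/4}$.

A kernel $f$ and its array $(f(Z_i,Z_j))_{i\ne j}\in\mathcal V$ are denoted by the same letter. For canonical kernels,
$$\mathbb E[f_eg_{e'}]=(f,g)\,\mathbf 1_{e=e'}.\tag{1}$$

Let $\mathcal U\subset\mathcal V$ consist of the matrices with zero row sums. It is the orthogonal complement of the additive arrays $(u_i+u_j)_{i\neq j}$ and has dimension $N=n(n-3)/2$. U-centering is the orthogonal projection $\Pi$ onto $\mathcal U$. It gives the same result for a raw kernel and for its centered version.

The quantity $\langle f,\Pi g\rangle/N$ is the degree-four U-statistic whose kernel is the symmetrization of $f_{12}g_{12}+f_{12}g_{34}-2f_{12}g_{13}$ (Song *et al.*, 2012, Theorem 3; Zhang, 2026, Theorem 3.2). For canonical $f$ and $g$, the projection theorem of Hoeffding (1948) therefore gives
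$$\frac{\langle f,\Pi g\rangle}{N}=(f,g)+\frac2n\sum_{i=1}^np_{fg}(Z_i)+e_n,\qquad \mathbb Ee_n^2\le\frac{C\,(f,f)\,\|g\|_\infty^2}{n^2},\tag{2}$$
where $p_{fg}(z)=\mathbb E[f(z,Z)g(z,Z)]-(f,g)$.

## 3 Unpenalized HSIC Regression

In this notation, the U-statistic loss of Poignard and Yamada (2020, Proposition 4.1) is
$$\mathbb L_n(\theta)=\frac1N\Big|\Pi\Big(\ell-\sum_{k=1}^d\theta_k\kappa_k\Big)\Big|^2 .$$
Throughout, $\hat\theta$ is any minimizer of $\mathbb L_n$ over $\mathbb R^d$. It satisfies
$$\hat H(\hat\theta-\theta_0)=s,\qquad \hat H_{kl}=\frac{\langle\kappa_k,\Pi\kappa_l\rangle}{N},\qquad s_k=\frac{\langle\kappa_k,\Pi r\rangle}{N}.$$
For a fixed law with invertible $H$, Eq. (2) shows that $\sqrt n(\hat\theta-\theta_0)$ is asymptotically normal with the sandwich covariance
$$V=4H^{-1}\operatorname{Cov}\big((p_{\kappa_kr}(Z))_{k}\big)H^{-1}.$$

## 4 Theoretical Analysis

We first give two results on quadratic forms and then state the limit theorems. All proofs are in the Appendix. The symbol $\lesssim$ hides a constant that does not depend on $n$ or $d$.

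### 4.1 Quadratic forms in Gram matrices

An operator $M$ on $\mathcal V$ has entries $M_{ij,kl}$, which we set to zero if $i=j$ or $k=l$. Let $\|M\|^2=\sum_{e,e'}M_{ee'}^2$ and $(a\otimes b)_{ee'}=a_eb_{e'}$. The *partial trace* of $M$ is the $n\times n$ matrix
$$\Gamma(M)_{jl}=\sum_iM_{ij,il}.$$
The definition and the Cauchy–Schwarz inequality give
$$\Gamma(a\otimes b)=ab,\qquad \operatorname{tr}\Gamma(M)=2\operatorname{tr}M,\qquad\|\Gamma(M)\|_F^2\le2n\|M\|^2.\tag{3}$$

**Proposition 4.1.** *Let $f,g,v$ be bounded canonical kernels with $(v,v)=1$. Let $M$ and $\alpha,\beta\in\mathcal V$ be deterministic. With constants depending only on the bounds of the kernels:*

*(i) $\mathbb E\langle f,Mg\rangle=(f,g)\operatorname{tr}M$ and $\operatorname{Var}\langle f,Mg\rangle\lesssim\|M\|^2+\|\Gamma(M)\|_F^2$.*

*(ii) $\mathbb E\langle\alpha,f\rangle^8\lesssim|\alpha|^8$.*

*(iii) If $M$ is symmetric and $\chi=\sum_{i,j,k,l}M_{ij,kl}\alpha_{ik}\beta_{jl}$, then*
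$$\Big|\operatorname{Cov}\big(\langle v,Mv\rangle,\langle\alpha,v\rangle\langle\beta,v\rangle\big)-2\langle\alpha,M\beta\rangle\Big|\lesssim|\chi|+\big(\|M\|+\|\Gamma(M)\|_F\big)\|\alpha\|_4\|\beta\|_4 .$$

**Remark.** For arrays with independent entries, the variance in (i) would be $O(\|M\|^2)$. The partial trace measures the cost of the dependence between equations.

**Proposition 4.2.** *Let $P=\sum_{b=1}^mW_b\otimes W_b$, where the $W_b$ are orthonormal in $\mathcal V$, and let $G=\|\Gamma(P)\|_F$. Let $\Phi(B)=\sum_bW_bBW_b$ act on $n\times n$ matrices with the Frobenius norm. Then, for every bounded canonical kernel $a$,*
$$\|\Phi\|_{\rm op}\le6G^{4/5},\qquad\mathbb E\|Pa\|_4^4\lesssim G^2+m\|\Phi\|_{\rm op}^2 .$$

**Remark.** The elementary bound $\|\Phi\|_{\rm op}\le G$ just fails to give the limit law in Theorem 4.5. Any exponent below one suffices.

### 4.2 Asymptotic properties

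We begin without any independence assumption on the features.

**Assumption 1.** *The eigenvalues of $H$ lie in a fixed compact subset of $(0,\infty)$.*

**Theorem 4.3.** *(i) Under Assumption 1, if $d=o(n)$, then for any deterministic unit vectors $u\in\mathbb R^d$,*
$$u^\top(\hat\theta-\theta_0)-u^\top H^{-1}s=O_p(\sqrt d/n)=o_p(n^{-1/2}).\tag{4}$$
*If also $\|\theta_0\|_1$ and $\|H^{-1}u\|_1$ are bounded and $u^\top Vu\to v_0$, then $\sqrt n\,u^\top(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,v_0)$.*

*(ii) For every sufficiently small $\gamma>0$, there are kernels and laws satisfying Assumption 1, with $d=\lfloor\gamma n\rfloor$ and one nonzero coefficient, for which the expansion fails. For $u=e_1$ and large $n$, the left side of Eq. (4) is at least $\gamma/\sqrt n$ with probability at least $0.9$.*

Much larger dimensions are possible when the inactive features are noise.

**Assumption 2.** *The set $\mathcal A=\{1,\dots,k_0\}$ and the law of $(Y,X^{\mathcal A})$ are fixed, and the block $H_{\mathcal A}$ of $H$ is invertible. The vector of the other $q=d-k_0$ features is independent of $(Y,X^{\mathcal A})$.*

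Under this assumption we take $\theta_0=(H_{\mathcal A}^{-1}h_{\mathcal A},0)$. The *oracle estimator* $\tilde\theta$ minimizes $\mathbb L_n$ using only the features in $\mathcal A$. It satisfies $\sqrt n(\tilde\theta-\theta_{0,\mathcal A})\xrightarrow{d}\mathcal N(0,V_{\mathcal A})$, where $V_{\mathcal A}$ is the sandwich covariance of this smaller regression. We write
$$\nu=N-q$$
for the number of equations left after the noise features have been counted.

**Theorem 4.4.** *Suppose that Assumption 2 holds.*

*(i) If $\nu/n\to\infty$, then $\sqrt n(\hat\theta_{\mathcal A}-\tilde\theta)=O_p(\sqrt{q/\nu})$. In particular, if $d=o(n^2)$,*
$$\sqrt n(\hat\theta_{\mathcal A}-\theta_{0,\mathcal A})\xrightarrow{d}\mathcal N(0,V_{\mathcal A}).$$

*(ii) Let $\psi(x,x')=e^{-(x-x')^2/2}$. For $k>k_0$, let $X^{(k)}=BU_k$, where $B\sim\mathrm{Bernoulli}(\omega)$ with $0<\omega<1$, $U_k\sim\mathcal N(0,1)$, and all these variables are independent. If $\liminf q/N>\omega^2$, then*
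$$\sqrt n(\hat\theta_{\mathcal A}-\theta_{0,\mathcal A})\xrightarrow{d}\mathcal N\Big(0,\Big[1+\frac{\omega^3}{(1-\omega)(1+\omega)^2}\Big]V_{\mathcal A}\Big).$$

**Remark.** Part (i) places no condition on the joint law of the noise features, which may even be collinear. It gives $\sqrt n$-consistency whenever $\limsup d/N<1$. Part (ii) shows that the oracle limit can fail at $d\sim\gamma N$ for every $\gamma>0$. A shared pattern of zeros is enough to cause this.

**Assumption 3.** *The features $X^{(k)}$, $k>k_0$, are mutually independent, and their values $H_{kk}$ are bounded below by a positive constant.*

**Theorem 4.5.** *Suppose that Assumptions 2 and 3 hold.*

*(i) If $\liminf\nu/n>0$, then*
$$\hat\theta_{\mathcal A}-\tilde\theta=O_p\Big(\sqrt{\frac1\nu-\frac1N}\Big).$$

*(ii) If $\nu/n\to\tau\in(0,\infty]$, then*
$$\sqrt n(\hat\theta_{\mathcal A}-\theta_{0,\mathcal A})\xrightarrow{d}\mathcal N\Big(0,\;V_{\mathcal A}+\frac{\sigma^2}{\tau}H_{\mathcal A}^{-1}\Big).$$
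*Thus the oracle limit holds when $N-d\gg n$. If $\sigma>0$, it fails for every finite $\tau$.*

**Remark.** For example, $n^2/2-n^{1.1}$ noise features have no first-order effect. They may have different laws, and they may be discrete.

The excess covariance of $\hat\theta_{\mathcal A}$ is $\sigma^2H_{\mathcal A}^{-1}/\nu$ to first order. This is the classical least squares formula for equations with independent errors of variance $\sigma^2$. When $d$ is fixed and $V_{\mathcal A}\ne0$, that formula is too small by a factor of order $n$. The theorem shows that it nevertheless gives the exact cost of the noise features in the critical window.

## 5 Conclusion

In HSIC regression, the $n$ observations set the rate of convergence, and the $n(n-3)/2$ equations set the number of noise features that can be tolerated. The distributional half of the oracle property needs no penalty for $o(n^2)$ noise features. For independent noise features, it needs none until only order $n$ equations remain.

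Our results concern the U-statistic loss and do not address selection, since $\hat\theta$ is not sparse. The limit law for $\nu=o(n)$ remains open.

## Appendix A: Proofs for Section 4.1

### Proof of Proposition 4.1

(i) Put $p(x,y)=\mathbb E[f(Z,x)g(Z,y)]$, and define $p_2$ and $p_3$ by
$$f(x,y)g(x,y)=(f,g)+p_{fg}(x)+p_{fg}(y)+p_2(x,y),$$
$$f(z,x)g(z,y)=p(x,y)+p_3(z,x,y).$$
The functions $p_{fg},p,p_2,p_3$ are bounded and have mean zero in each argument. Separating equal, adjacent and disjoint pairs of edges gives $\langle f,Mg\rangle=(f,g)\operatorname{tr}M+S_1+S_2+S_3$, where
$$\begin{aligned}
S_1&=\sum_j\Gamma(M)_{jj}\,p_{fg}(Z_j)+\sum_{j\ne l}\Gamma(M)_{jl}\,p(Z_j,Z_l),\\
S_2&=\sum_{i<j}M_{ij,ij}\,p_2(Z_i,Z_j)+\sum_{i,j,l\text{ distinct}}M_{ij,il}\,p_3(Z_i,Z_j,Z_l),\\
S_3&=\sum_{e\cap e'=\emptyset}M_{ee'}f_eg_{e'} .
\end{aligned}\tag{5}$$
Terms involving different sets of observations are orthogonal, and each set carries a bounded number of terms. With $\|M\|_\cap^2=\sum_{e\cap e'\ne\emptyset}M_{ee'}^2$, we obtain
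$$\mathbb ES_1^2\lesssim\|\Gamma(M)\|_F^2,\qquad\mathbb ES_2^2\lesssim\|M\|_\cap^2,\qquad\mathbb ES_3^2\lesssim\|M\|^2 .$$

(ii) The variables $D_j=\sum_{i<j}\alpha_{ij}f_{ij}$ are martingale differences. Given $Z_j$, each $D_j$ is a sum of independent, bounded, centered terms, so $\|D_j\|_{L^8}^2\lesssim\sum_{i<j}\alpha_{ij}^2$. Burkholder's inequality gives $\|\sum_jD_j\|_{L^8}^2\lesssim\sum_j\|D_j\|_{L^8}^2\lesssim|\alpha|^2$.

(iii) Apply Eq. (5) with $f=g=v$ to $M$ and to $M'=\alpha\otimes\beta$, and denote the terms for $M'$ by primes. We have $\|M'\|_\cap^2\le\sum_i(\alpha^2)_{ii}(\beta^2)_{ii}$ and $\|\Gamma(M')\|_F^2=\operatorname{tr}(\alpha^2\beta^2)$. Both are at most $\|\alpha\|_4^2\|\beta\|_4^2$. Hence $\mathbb E[(S_1+S_2)(S_1'+S_2')]$ is within the stated error.

The terms $S_3,S_3'$ are orthogonal to $S_1,S_2,S_1',S_2'$. Two perfect matchings of four points either coincide or form a four-cycle. With $c_4=\mathbb E[v_{12}v_{23}v_{34}v_{41}]$, this gives
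$$\mathbb E[S_3S_3']=2\sum_{e\cap e'=\emptyset}M_{ee'}\alpha_e\beta_{e'}+c_4\sum_{i,j,k,l\text{ distinct}}M_{ij,kl}\alpha_{ik}\beta_{jl}.$$
Removing the restrictions from these sums adds only terms in which both pairs of edges overlap. In the second sum, these are the terms with $i=l$ or $j=k$. By Cauchy–Schwarz, the change is $O(\|M\|_\cap\|M'\|_\cap)$. The unrestricted sums are $\langle\alpha,M\beta\rangle$ and $\chi$. ∎

### Proof of Proposition 4.2

Write $\Gamma=\Gamma(P)=\sum_bW_b^2\succeq0$, and let $\|B\|_F,\|B'\|_F\le1$. We have
$$\langle B',\Phi(B)\rangle_F=\sum_b\langle W_bB',BW_b\rangle_F=\sum_b\langle B'W_b,W_bB\rangle_F .$$
By Cauchy–Schwarz, its square is at most each of
$$\operatorname{tr}(B'^\top\Gamma B')\operatorname{tr}(B\Gamma B^\top)\qquad\text{and}\qquad\operatorname{tr}(B'\Gamma B'^\top)\operatorname{tr}(B^\top\Gamma B).$$

Let $R$ be the spectral projection of $\Gamma$ for eigenvalues above $t$. Its rank is at most $G^2/t^2$. Decompose $B=RBR+RB(I-R)+(I-R)B$. The two bounds above, with $\|\Gamma\|_{\rm op}\le G$, show that replacing $B$ by $RBR$ changes the inner product by at most $2\sqrt{tG}$. The same holds when $B'$ is then replaced by $RB'R$.

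Both compressed matrices have nuclear norm at most $G/t$. For unit vectors $x,y,x',y'$, Bessel's inequality for the Frobenius-orthonormal family $W_b/\sqrt2$ gives
$$|\langle x'y'^\top,\Phi(xy^\top)\rangle_F|=\Big|\sum_b(x'^\top W_bx)(y^\top W_by')\Big|\le2 .$$
Thus $\|\Phi\|_{\rm op}\le4\sqrt{tG}+2G^2/t^2$. Taking $t=G^{3/5}$ proves the first claim.

For the second claim, write
$$((Pa)^2)_{jl}=\langle a,M^{jl}a\rangle,\qquad M^{jl}=\sum_{b,c}(W_bW_c)_{jl}\,W_b\otimes W_c .$$
Then
$$\sum_{j,l}(\operatorname{tr}M^{jl})^2=G^2,\qquad\sum_{j,l}\|M^{jl}\|^2=\sum_{b,c}\|W_bW_c\|_F^2=G^2 .$$
The numbers $\Gamma(M^{jl})_{j'l'}=\sum_{b,c}(W_bW_c)_{jl}(W_bW_c)_{j'l'}$ are the matrix entries of $\Phi^2$. Also, $\|\Phi\|_{\rm HS}^2=\sum_{b,c}(\operatorname{tr}W_bW_c)^2=4m$. Therefore
$$\sum_{j,l}\|\Gamma(M^{jl})\|_F^2=\|\Phi^2\|_{\rm HS}^2\le4m\|\Phi\|_{\rm op}^2 .$$
Since $\|Pa\|_4^4=\sum_{j,l}\langle a,M^{jl}a\rangle^2$, summing Proposition 4.1(i) over $j,l$ completes the proof. ∎

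## Appendix B: Proof of Theorem 4.3

(i) Let $T_l$ be the integral operator of $\kappa_l$ on $L^2(\mathbb P_Z)$, and let $\Lambda=\|\sum_lT_l\|_{\rm op}$. Since $\operatorname{tr}(T_kT_l)=H_{kl}$, we have $\Lambda^2\le\sum_{k,l}H_{kl}\lesssim d$. Cauchy–Schwarz in the feature space of $\kappa_l$ gives, for $F\in L^2(\mathbb P_Z)$,
$$\big(\mathbb E[\kappa_l(z,Z)F(Z)]\big)^2\le4\langle F,T_lF\rangle_{L^2}.\tag{6}$$
Apply this with $F=f(z,\cdot)$ and use Eq. (2). For every canonical $f$,
$$\sum_l\operatorname{Var}\frac{\langle f,\Pi\kappa_l\rangle}N\lesssim(f,f)\,\eta,\qquad\eta=\frac\Lambda n+\frac d{n^2}.$$
Let $\Delta=\hat H-H$. Taking $f=r$, for which $(r,r)\le(\ell,\ell)$, and then $f=\sum_kc_k\kappa_k$, yields
$$\mathbb E\|s\|_2^2\lesssim\eta,\qquad\mathbb E\|\Delta c\|_2^2\lesssim\eta\|c\|_2^2.\tag{7}$$
Eq. (6) also gives $\mathbb Ep_{\kappa_k\kappa_l}^2\le4\operatorname{tr}(T_kT_lT_k)\le16H_{kl}$, so
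$$\mathbb E\|\Delta\|_F^2\lesssim d/n+d^2/n^2.\tag{8}$$

If $d=o(n)$, then $\hat H$ is invertible with probability tending to one and $\|\hat H^{-1}\|_{\rm op}=O_p(1)$. The left side of Eq. (4) equals
$$-(\Delta H^{-1}u)^\top\hat H^{-1}s,\tag{9}$$
which is $O_p(\eta)=O_p(\sqrt d/n)$ by Eq. (7). Under the additional conditions, $u^\top H^{-1}s$ has the form (2) with uniformly bounded kernels, and the Lindeberg theorem applies.

(ii) All variables take values in $\{\pm1\}$, and both kernels are linear. Let $x=X^{(1)}$ and $y=Y$ be uniform signs with $\mathbb E[xy]=1/2$. Put $\zeta=(5x-4y)/3$, so that
$$\mathbb E[\zeta x]=1,\qquad\mathbb E[\zeta y]=-1/2,\qquad\mathbb E\zeta^2=7/3 .$$
Given $(x,y)$, let $X^{(l)}$, $2\le l\le d$, be independent signs with mean $\rho\zeta$, where $\rho=n^{-1/4}$.

The matrix $H$ has unit diagonal, $H_{1l}=\rho^2$, and $H_{kl}=49\rho^4/9$ for distinct $k,l\ge2$. Also $h=He_1/4$, so $\theta_0=e_1/4$. With absolute constants and for large $n$,
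$$\|H-I\|_{\rm op}\lesssim\sqrt\gamma,\qquad\Lambda=\|\operatorname{Cov}X\|_{\rm op}\lesssim\gamma\sqrt n,\qquad\eta\lesssim\gamma/\sqrt n .$$
Apply Markov's inequality to Eq. (8), and to Eq. (7) with $c=e_1$ and $c=H^{-1}e_1-e_1$. For small $\gamma$, with probability at least $0.95$, the quantity (9) differs from $-(\Delta e_1)^\top s$ by at most $C\gamma^{3/2}/\sqrt n$.

Put $\epsilon_{il}=X_i^{(l)}-\rho\zeta_i$ and $g_i=-y_i/2-x_i/4$. For $l\ge2$, Eq. (2) gives
$$\Delta_{1l}=\frac{2\rho}n\sum_ix_i\epsilon_{il}+O_{L^2}(n^{-1}),\qquad s_l=\frac{2\rho}n\sum_ig_i\epsilon_{il}+O_{L^2}(n^{-1}).$$
By Cauchy–Schwarz, these errors and the term $l=1$ contribute $O_p(n^{-3/4})$ to $(\Delta e_1)^\top s$.

Given $(x_i,y_i)_{i\le n}$, the products of the leading terms are independent over $l$. They have variance $O(\rho^4/n^2)$ and common mean $(4\rho^2/n)(\mathbb E[xg]+o_p(1))$. Since $\mathbb E[xg]=-1/2$, we get $\sqrt n(\Delta e_1)^\top s\to-2\gamma$ in probability. The claim follows when $C\sqrt\gamma<1/2$. ∎

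## Appendix C: Proof of Theorem 4.4

**A reduction.** Call $a$ a *signal kernel* if it is a fixed linear combination of $\kappa_1,\dots,\kappa_{k_0}$ and $r$. Signal kernels are bounded and canonical.

Let $P$ be the orthogonal projection onto $\mathcal U\cap\{\kappa_k:k>k_0\}^\perp$. It has rank at least $\nu$ and is independent of the signal data $(Y_i,X_i^{\mathcal A})_{i\le n}$. Put $Q=P/\operatorname{tr}P$ and $Q_N=\Pi/N$. For $k,l\in\mathcal A$, let $\hat H(Q)_{kl}=\langle\kappa_k,Q\kappa_l\rangle$ and $s(Q)_k=\langle\kappa_k,Qr\rangle$. Minimizing first over the noise coefficients shows that, when $\hat H(Q)$ is invertible, every minimizer satisfies
$$\hat\theta_{\mathcal A}-\theta_{0,\mathcal A}=\hat H(Q)^{-1}s(Q).\tag{10}$$
The oracle estimator satisfies the same formula with $Q_N$. By Eq. (2), $\hat H(Q_N)\to H_{\mathcal A}$ and $s(Q_N)\to0$ in probability. Hence, for any sequence $\varepsilon\to0$,
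$$\langle a,(Q-Q_N)b\rangle=O_p(\varepsilon)\text{ for all signal kernels }a,b\quad\Longrightarrow\quad\hat\theta_{\mathcal A}-\tilde\theta=O_p(\varepsilon).\tag{11}$$

**Part (i).** Since $P\Pi=P$,
$$\operatorname{tr}(Q-Q_N)=0,\qquad\|Q-Q_N\|^2=\frac1{\operatorname{tr}P}-\frac1N\le\frac q{\nu N}.$$
Condition on the noise features. Proposition 4.1(i) and Eq. (3) give $\mathbb E\langle a,(Q-Q_N)b\rangle^2\lesssim q/(n\nu)$. This tends to zero because $q\le N$ and $\nu/n\to\infty$. Now apply (11).

**Part (ii).** Let $S=\{i:B_i=1\}$, so that $|S|/n\to\omega$ in probability. The raw Gram array of a noise feature has the following entries:

- $e^{-(U_i-U_j)^2/2}$ on an edge $\{i,j\}$ inside $S$;
- $e^{-U_i^2/2}$ on an edge from $i\in S$ to $S^c$;
- $1$ on an edge inside $S^c$.

It therefore lies in the space $\mathcal W$ of arrays that are arbitrary inside $S$, depend only on the endpoint in $S$ on crossing edges, and are constant inside $S^c$. With probability tending to one, $\dim\mathcal W=\binom{|S|}2+|S|+1\le q$.

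The listed functions of $(U_i)_{i\in S}$ are analytic. They are linearly independent, as one sees by applying $\partial_i\partial_j$ and then $\partial_i$. Given $S$, each noise array thus avoids any fixed proper subspace of $\mathcal W$ almost surely, and the $q$ arrays span $\mathcal W$. Every element of $\mathcal W$ is an additive array plus an array supported inside $S$. It follows that $P$ projects onto the elements of $\mathcal U$ that vanish inside $S$.

Let $J$ be the coordinate projection onto the edges not contained in $S$. Then $J-P$ is a projection of rank at most $n$. Proposition 4.1(i) and Eq. (3) give $\langle a,(J-P)b\rangle=O_p(n)$. The matrix $\Gamma(J)$ is diagonal, with entries $n-|S|$ on $S$ and $n-1$ on $S^c$. By Eq. (5),
$$\langle a,Pb\rangle=(a,b)\operatorname{tr}P+\sum_j\Gamma(J)_{jj}\,p_{ab}(Z_j)+O_p(n).$$
Moreover, $\operatorname{tr}P=(1-\omega^2+o_p(1))n^2/2$. Apply the Lindeberg theorem conditionally on $S$, and use Eq. (10). In comparison with Eq. (2), the limiting covariance is multiplied by
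$$\frac{\omega(1-\omega)^2+(1-\omega)}{(1-\omega^2)^2}=1+\frac{\omega^3}{(1-\omega)(1+\omega)^2}.\qquad∎$$

## Appendix D: Proof of Theorem 4.5

We keep the notation of the reduction in Appendix C. Constants may depend on the lower bounds for $\nu/n$ and $H_{kk}$.

### Step 1: removing one feature at a time

We construct projections $P_m$ of rank $m$ for $m=N,N-1,\dots,\nu$, starting from $P_N=\Pi$. At step $m>\nu$, take the next noise feature $k$ and put $v=\kappa_k/\sqrt{H_{kk}}$. This kernel is canonical and uniformly bounded, and $(v,v)=1$.

Let $w=P_mv/|P_mv|$. If $P_mv=0$, call the step *exceptional* and let $w$ be a unit vector in the range of $P_m$, chosen as a measurable function of $P_m$. Define
$$P_{m-1}=P_m-w\otimes w,\qquad Q_m=P_m/m,\qquad\delta=\langle v,Q_mv\rangle-1 .$$
In both cases,
$$Q_{m-1}-Q_m=\frac{Q_m-w\otimes w}{m-1},\qquad w\otimes w=\frac{P_mv\otimes P_mv}m-\delta\,w\otimes w.\tag{12}$$

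Let $\mathbb E_m$ denote expectation given the signal data and the features used before step $m$. By Assumptions 2 and 3, $v$ is independent of these. Eq. (1) gives $\mathbb E_m[P_mv\otimes P_mv]=P_m$ and $\mathbb E_m\delta=0$.

Put
$$B_m=\Gamma(Q_m-Q_N),\qquad x_m=\|B_m\|_F^2,\qquad\varepsilon_m^2=\|Q_m-Q_N\|^2=\frac1m-\frac1N .$$
The matrix $\Gamma(Q_N)$ is invariant under permutations, annihilates $\mathbf 1_n$, and has trace 2. It therefore equals $\frac2{n-1}(I-\mathbf 1_n\mathbf 1_n^\top/n)$, and its squared Frobenius norm is $4/(n-1)$. Since $m\gtrsim n$, Eq. (3) and Proposition 4.1(i) give
$$x_m\le\frac{2n}m,\qquad\mathbb E_m\delta^2\lesssim\|Q_m\|^2+\|\Gamma(Q_m)\|_F^2\lesssim x_m+\frac1n.\tag{13}$$

### Step 2: the partial trace stays small

We show that, for $\nu\le m\le N$,
$$\mathbb Ex_m\lesssim\varepsilon_m^2.\tag{14}$$
This improves on the deterministic bound (3) by a factor of order $n$.

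The matrices $\Gamma(Q_m)$ and $w^2$ are positive semidefinite with trace 2. The first identity in Eq. (12) therefore yields
$$x_{m-1}\le x_m+\frac2{m-1}\operatorname{tr}\big[B_m(\Gamma(Q_m)-w^2)\big]+\frac8{(m-1)^2}.$$
Using the second identity twice,
$$\mathbb E_m[\Gamma(Q_m)-w^2]=\mathbb E_m[\delta w^2]=\frac1m\mathbb E_m[\delta(P_mv)^2]-\mathbb E_m[\delta^2w^2].$$

For the last term, we use $|\operatorname{tr}(B_mw^2)|\le2\sqrt{x_m}$. For the preceding term, let $\Gamma^*$ be the adjoint of $\Gamma$. Then
$$\operatorname{tr}\big(B_m(P_mv)^2\big)=\langle v,Mv\rangle,\qquad M=P_m\Gamma^*(B_m)P_m .$$
Eq. (3) gives $\|M\|^2\le2nx_m$. By Proposition 4.1(i) and Eq. (3) again, the conditional variance of $\langle v,Mv\rangle$ is $O(n^2x_m)$. As $\mathbb E_m\delta=0$, Cauchy–Schwarz and Eq. (13) give
$$\mathbb E_mx_{m-1}-x_m\le C\Big[\frac n{m^2}\sqrt{x_m}\Big(\sqrt{x_m}+\frac1{\sqrt n}\Big)+\frac{\sqrt{x_m}}m\Big(x_m+\frac1n\Big)+\frac1{m^2}\Big].$$
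Now use
$$\sqrt{nx_m}\le nx_m+1,\qquad x_m^{3/2}\le x_m\sqrt{2n/m},\qquad\frac{\sqrt{x_m}}{mn}\le\frac{x_m}{n^2}+\frac1{m^2}.$$
We obtain
$$\mathbb Ex_{m-1}\le(1+Cg_m)\,\mathbb Ex_m+\frac C{m^2},\qquad g_m=\frac n{m^2}+\frac{\sqrt n}{m^{3/2}}+\frac1{n^2}.$$
The sum $\sum_{\nu<m\le N}g_m\le n/\nu+2\sqrt{n/\nu}+1/2$ is bounded, and $x_N=0$. Iterating gives $\mathbb Ex_m\lesssim\sum_{m<j\le N}j^{-2}\le\varepsilon_m^2$, which is Eq. (14).

For signal kernels $a,b$, put $t_m=\langle a,Q_mb\rangle$. The projections are independent of the signal data, and $\operatorname{tr}(Q_m-Q_N)=0$. Proposition 4.1(i) and Eq. (14) now give
$$\mathbb E(t_m-t_N)^2\lesssim\varepsilon_m^2.\tag{15}$$

### Step 3: exceptional steps, and proof of (i)

Let $F$ be the number of exceptional steps. At such a step, either $\langle v,Q_Nv\rangle\le1/2$ or $|\langle v,(Q_m-Q_N)v\rangle|\ge1/2$. The first event has probability at most $e^{-cn}$, by the inequality of Hoeffding (1963) for bounded U-statistics. The second has probability $O(\varepsilon_m^2)$, by Proposition 4.1(i) and Eq. (14). Since $q\le N^2\varepsilon_\nu^2$, and $\varepsilon_m^2\le\min(m^{-1},\varepsilon_\nu m^{-1/2})$ for $m>\nu$,
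$$\mathbb EF\lesssim qe^{-cn}+\sum_{m>\nu}\varepsilon_m^2\lesssim\min(\log n,\;n\varepsilon_\nu).$$

By induction, the range of $P_m$ lies in the subspace of $\mathcal U$ orthogonal to the features used so far. That subspace loses one dimension at every non-exceptional step. Hence $P=P_\nu+D$, where $D$ is a projection of rank at most $F$, and
$$Q-Q_\nu=\frac{D-(\operatorname{tr}D)\,Q_\nu}{\nu+\operatorname{tr}D}.$$
Given the noise, Eq. (1) and Cauchy–Schwarz bound the expectations of $|\langle a,Db\rangle|$ and $|\langle a,Q_\nu b\rangle|$ by $C\operatorname{tr}D$ and $C$, respectively. Consequently,
$$\mathbb E|\langle a,Qb\rangle-t_\nu|\lesssim\frac{\mathbb EF}{\nu}\lesssim\min\Big(\frac{\log n}n,\;\varepsilon_\nu\Big).\tag{16}$$
Eqs. (15), (16) and (11) prove part (i). They also prove part (ii) when $\tau=\infty$.

### Step 4: estimates in the critical window

Suppose now that $\tau<\infty$. Fix $c\in\mathbb R^{k_0}$ and take $a=\sum_{k\in\mathcal A}c_k\kappa_k$ and $b=r$. Then $(a,b)=0$ and $\langle a,Qb\rangle=c^\top s(Q)$.

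Fix $K>\tau$ and put $m_1=\lfloor Kn\rfloor$. By Eq. (15),
$$n\,\mathbb E(t_{m_1}-t_N)^2\le C/K,\tag{17}$$
with $C$ independent of $K$. The remaining estimates are uniform over $\nu<m\le m_1$, and their constants may depend on $K$.

Let $\alpha=P_ma/\sqrt m$ and $\beta=P_mb/\sqrt m$. Apply Eqs. (2) and (15) to the pairs $(a,a)$, $(b,b)$ and $(a,b)$. This gives, in $L^2$,
$$|\alpha|^2\to(a,a),\qquad|\beta|^2\to\sigma^2,\qquad\langle\alpha,\beta\rangle=t_m\to0.\tag{18}$$

By Eqs. (13) and (14), $\mathbb E\delta^2\lesssim1/n$ and $\mathbb E\|\Gamma(P_m)\|_F^2\lesssim n$. Let $\Phi_m$ be the map of Proposition 4.2 for $P_m$. That proposition, applied conditionally on the noise, and Jensen's inequality give
$$\mathbb E\|\Phi_m\|_{\rm op}^2\lesssim n^{4/5},\qquad\mathbb E\|\alpha\|_4^4+\mathbb E\|\beta\|_4^4\lesssim n^{-1/5}.\tag{19}$$

By Eq. (12), $t_{m-1}-t_m=(\xi_m+R_m)/(m-1)$, where
$$\xi_m=\langle\alpha,\beta\rangle-\langle\alpha,v\rangle\langle\beta,v\rangle,\qquad R_m=\delta\langle a,w\rangle\langle b,w\rangle .$$

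### Step 5: the terms $R_m$ are negligible

The pair $(\delta,w)$ is independent of the signal data, and $|w|=1$. Integrating over the signal first, Proposition 4.1(ii) gives
$$\mathbb ER_m^2+\mathbb E|\delta R_m|\lesssim\mathbb E\delta^2\lesssim1/n .$$
The martingale sum $\sum_m(R_m-\mathbb E_mR_m)/(m-1)$ therefore has variance $O(n^{-2})$.

It remains to bound the conditional means. Eq. (12) gives $R_m=\delta\langle\alpha,v\rangle\langle\beta,v\rangle-\delta R_m$. Apply Proposition 4.1(iii) with $M=Q_m$. Here $\langle\alpha,M\beta\rangle=\langle\alpha,\beta\rangle/m$ and $\chi=\operatorname{tr}(\alpha\,\Phi_m(\beta))/m$. With Eq. (13),
$$\big|\mathbb E_m[\delta\langle\alpha,v\rangle\langle\beta,v\rangle]\big|\lesssim\frac{1+\|\Phi_m\|_{\rm op}}m|\alpha||\beta|+\Big(x_m+\frac1n\Big)^{1/2}\|\alpha\|_4\|\beta\|_4 .$$
By Eqs. (14), (18), (19) and Hölder's inequality, both terms have expectation $O(n^{-3/5})$. Thus $\mathbb E|\mathbb E_mR_m|\lesssim n^{-3/5}$. Since $\sum_{\nu<m\le m_1}(m-1)^{-1}$ is bounded,
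$$\sum_{\nu<m\le m_1}\frac{R_m}{m-1}=O_p(n^{-3/5})=o_p(n^{-1/2}).\tag{20}$$

### Step 6: the central limit theorem

We have $\mathbb E_m\xi_m=0$. Apply Proposition 4.1(iii) with $M=(\alpha\otimes\beta+\beta\otimes\alpha)/2$. Now $\chi$ is an average of traces of products containing two factors $\alpha$ and two factors $\beta$. Hence
$$|\chi|\le\|\alpha\|_4^2\|\beta\|_4^2\le2|\alpha||\beta|\,\|\alpha\|_4\|\beta\|_4 .$$
Also $\|M\|+\|\Gamma(M)\|_F\lesssim|\alpha||\beta|$. It follows that
$$\mathbb E_m\xi_m^2=|\alpha|^2|\beta|^2+\langle\alpha,\beta\rangle^2+O\big(|\alpha||\beta|\,\|\alpha\|_4\|\beta\|_4\big).$$
By Eqs. (18) and (19), this converges to $(a,a)\sigma^2$ in $L^1$, uniformly in $m$.

For an orthonormal basis $(W_j)$ of the range of $P_m$, we have $|\alpha|^2=m^{-1}\sum_j\langle W_j,a\rangle^2$. Jensen's inequality and Proposition 4.1(ii) give $\mathbb E|\alpha|^8\lesssim1$, and likewise for $\beta$. A second application of Proposition 4.1(ii), now to $v$, gives $\mathbb E\xi_m^4\lesssim1$.

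Combining Eqs. (2), (16) and (20),
$$\sqrt n\,c^\top s(Q)=\frac2{\sqrt n}\sum_{i=1}^np_{ab}(Z_i)+\sqrt n\sum_{\nu<m\le m_1}\frac{\xi_m}{m-1}+\sqrt n\,(t_{m_1}-t_N)+o_p(1).$$
Reveal the signal observations one at a time, and then the noise features in order. The terms of the first two sums form a single martingale difference array. The sum of their fourth moments is $O(1/n)$. The sum of their conditional variances converges in probability to the constant
$$4\operatorname{Var}p_{ab}(Z)+\sigma^2\,c^\top H_{\mathcal A}c\,\Big(\frac1\tau-\frac1K\Big).$$
These two facts imply convergence to a centered normal law with that variance (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it).

By Eq. (17), we may let $K\to\infty$. Since $4\operatorname{Var}p_{ab}(Z)=c^\top H_{\mathcal A}V_{\mathcal A}H_{\mathcal A}c$, the Cramér–Wold device gives
$$\sqrt n\,s(Q)\xrightarrow{d}\mathcal N\Big(0,\;H_{\mathcal A}V_{\mathcal A}H_{\mathcal A}+\frac{\sigma^2}\tau H_{\mathcal A}\Big).$$
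Finally, $\hat H(Q)\to H_{\mathcal A}$ in probability by Eqs. (2), (15) and (16). Eq. (10) then yields part (ii). ∎
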